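# A short proof of the almost minimax convergence rate of flow matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching (FM) generates samples by integrating a learned vector field from a Gaussian initial point. Fukumizu et al. (2024) state that FM, with one neural network per dyadic time interval, estimates a Besov density of smoothness $s$ at the rate $n^{-(s+(2\kappa)^{-1}-\delta)/(2s+d)}$ in $W_r$ for $1\le r\le2$. Here $\kappa\ge1/2$ is the decay exponent of the noise. We give a short, self-contained proof that yields the exponent $(s+1-\delta)/(2s+d)$ for every $\kappa$ and needs no extra smoothness at the boundary. For Besov integrability $p'\ge2$ or $s>d/p'$, with the usual paths, we use their network class as it stands. The remaining parameters are covered by an explicit subclass.

## 1 Introduction

Flow matching (Lipman et al., 2023) fits a vector field by least squares and produces samples by solving an ordinary differential equation (ODE). Its statistical analysis must bound the regression error and then follow that error through the ODE.

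Fukumizu et al. (2024) treat Besov densities on a cube by adapting the spline and network constructions of Oko et al. (2023). Much of their argument estimates the numerator and denominator of the vector field separately near the boundary. Their treatment of the ODE also has a known gap (Section 3.2).

The contributions of this paper are the following.

- One concentration bound for a Gaussian posterior replaces the boundary analysis. The approximation error then follows from the Cauchy–Schwarz inequality.
- At large noise levels, no generalization bound is needed: the trained flow reproduces a kernel density estimator.
- At small noise levels, we prove stability bounds without the polynomial Grönwall factor. This closes the gap and gives the almost optimal exponent for every noise decay.

## 2 Flow matching

Let $I^d=[-1,1]^d$, and let $Y_1,\dots,Y_n$ be i.i.d. from a law $P_0$ with density $p_0$ on $I^d$. Time runs from noise at $t=1$ to data at $t=0$. We write $\varphi_\tau$ for the density of $N(0,\tau^2I)$.

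### 2.1 Path construction

For independent $Y\sim P_0$ and $\xi\sim N(0,I)$, put
$$X_t=m_tY+\sigma_t\xi,\qquad V_t=m_t'Y+\sigma_t'\xi .$$
The functions $\sigma_t,m_t$ are monotone and $C^1$ on $(0,1]$, with $\sigma_1=1$ and $m_1=0$. For positive constants,
$$\sigma_t=b_0t^\kappa,\qquad 1-m_t=\tilde b_0t^{\tilde\kappa}\qquad(t\le t^\dagger).\tag{1}$$
Let $P_t$ be the law of $X_t$, and set $\tau_t=\sigma_t/m_t$.

### 2.2 Vector fields

For a finite positive measure $\mu$ on $I^d$, define
$$K_{t,x}(y)=e^{-|x-m_ty|^2/(2\sigma_t^2)},\qquad \pi^\mu_{t,x}(dy)=\frac{K_{t,x}(y)\,\mu(dy)}{\int K_{t,x}\,d\mu}.$$
With $\bar y^\mu$ the mean of this posterior, set
$$v_t^\mu(x)=\frac{\sigma_t'}{\sigma_t}(x-m_t\bar y^\mu)+m_t'\bar y^\mu.\tag{2}$$
If $Y\sim\mu$, then $v^\mu_t(x)=\mathbb E[V_t\mid X_t=x]$. By the continuity equation, the flow of $v^\mu$ carries $N(0,I)$ to the law of $X_t$. We write $v=v^{P_0}$, and $v^n,P^n_t$ for the field and path of the empirical measure.

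## 3 Convergence rate of flow matching

**Theorem 1 (Informal).** *Let $d\ge2$, and let $p_0\in B^s_{p',q'}(I^d)$ be bounded above and away from zero. For every $\delta>0$ and $1\le r\le2$, FM with time-divided networks, stopped at a small time $T_0$, achieves*
$$\mathbb E\,W_r(\hat P_{T_0},P_0)=O\big(n^{-\frac{s+1-\delta}{2s+d}}\big).$$

For $\kappa\ge1/2$, this rate is at least as fast as that of Fukumizu et al. For $p',q'\ge1$, it matches the minimax lower bound $n^{-(s+1)/(2s+d)}$ of Niles-Weed and Berthet (2022) up to $\delta$.

### 3.1 Kernel density estimation and the division of time

The training loss is the squared distance to $v^n$, up to an additive constant. While the noise level exceeds $h\approx n^{-1/(2s+d)}$, a network of size about $\sigma_t^{-d}$ matches $v^n$ to any polynomial accuracy. The trained flow therefore arrives at the Gaussian kernel estimator of bandwidth $h$.

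Below that level, particles travel a distance of about $h$, and the relative error of the trained field is about $h^s$. The stability bounds show that these combine to give $h^{s+1}$.

### 3.2 Related works

The time partition and the use of Gaussian integrals of piecewise polynomials come from Oko et al. (2023) and Fukumizu et al. (2024). Kunkel and Trabs (2025) and Stéphanovitch et al. (2025) observe that the latter proof omits the propagation of an error from its own interval down to $T_0$. Grönwall's inequality charges a power of $n$ for this propagation. The oracle inequality inherited from Oko et al. also needs a correction (Yakovlev and Puchkin, 2025; Stéphanovitch et al., 2025), so we prove the version we use.

Comparing the trained flow with a kernel estimator is the idea of Kunkel and Trabs, who treat $W_1$ and $s\le1$. Stéphanovitch et al. give a concise $W_1$ analysis for Hölder densities under shape constraints, based on a separate regularity theory.

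The closest result is that of Gao and Jiao (2026). They obtain the optimal $W_2$ exponent for the affine path, Hölder densities with $s\ge1$, and $d\ge3$, using networks with a one-sided Lipschitz constraint. They too avoid extra boundary smoothness, compare posteriors with truncated Gaussians, and use a Lipschitz comparison density. The Besov setting considered here also allows discontinuous densities.

Maximal functions were used for ODE stability by Crippa and De Lellis (2008), and for probability flows by Cont (2026). Huang et al. (2024) control densities by interpolating the divergence of the field error. We also borrow moment matching from Ghosal and van der Vaart (2001), adaptive partitions from Birman and Solomyak (1967), and the negative Sobolev approach to kernel estimators, as in Divol (2021).

## 4 Theoretical details

Constants in $\lesssim$ do not depend on $n$ or $t$, and $\tilde O$ hides powers of $\log n$. Throughout, $n$ is large.

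### 4.1 Problem setting

Let $N=n^{d/(2s+d)}$ and $T_0=N^{-R_0}$, with a fixed $R_0\ge(s+1)/\min(\kappa,\tilde\kappa)$. The points $t_j=\min(2^jT_0,1)$ divide $[T_0,1]$ into $O(\log n)$ intervals $J_j=[t_{j-1},t_j]$.

Fix $\gamma\in[0,1)$, and choose a division point $T_*$ with
$$h:=\tau_{T_*}\asymp N^{-(1-\gamma)/d}.$$
With $\tau_0:=\tau_{T_0}$, these choices give
$$(nh^d)^{-1/2}\lesssim\sqrt{N/n}=N^{-s/d}\lesssim h^s,\qquad \tau_0+1-m_{T_0}\lesssim h^{s+1}.\tag{3}$$

**Tails.** For a large constant $A$, put
$$\varepsilon=n^{-A},\qquad R=\sqrt{8A\log n},\qquad \Omega_t=\{\|x\|_\infty\le m_t+R\sigma_t\}.$$
A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(n^c\varepsilon)$ with $c$ independent of $A$. For any law of $Y$ on $I^d$, we have $\Pr(X_t\notin\Omega_t)\le2d\varepsilon^4$. By Hölder's inequality, a function of size $O(n^c(1+|x|))$ therefore has negligible $L^2$ norm outside $\Omega_t$ under the law of $X_t$. This covers every tail discarded below.

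**Networks.** Let $\mathcal M(L,W,S,B)$ be the set of ReLU networks with depth at most $L$, width at most $W$, and at most $S$ nonzero parameters, each bounded by $B$. On $J_j$, the class of Fukumizu et al. is
$$\mathcal H_j=\Big\{\phi\in\mathcal M(L,W,S,B):\ \|\phi(\cdot,t)\|_\infty\le D\big(|\sigma_t'|\sqrt{\log n}+|m_t'|\big),\ \ \mathrm{Lip}\,\phi(\cdot,t)\le\frac\Lambda t\ \ (t\in J_j)\Big\}.$$
Let $\mathcal Q$ be the set of measurable functions $q:I^d\to[1/(2C_0),2C_0]$, with $C_0$ as in (A2) below. We also use the subclass
$$\mathcal H_j^\circ=\big\{\phi\in\mathcal H_j:\ \text{for some }q\in\mathcal Q,\ \ |\phi(x,t)-v^q_t(x)|\le\varepsilon\ \ (t\in J_j,\ x\in\Omega_t)\big\}.$$
This extra constraint does not involve the data and asks no smoothness of $q$.

**Sizes.** Put $M_j=N$ below $T_*$ and $M_j=\sigma_{t_{j-1}}^{-d}\log^{3d/2}n$ above $T_*$. We require
$$L\ge C_1\log^3n,\qquad W\ge C_1M_j,\qquad S\ge C_1M_j\log^3n,\qquad B\ge n^{C_1}.$$
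Below $T_*$ we also require $S=\tilde O(N)$ and $L\log(WB)=\tilde O(1)$. Above $T_*$ there is no upper limit. The constants $\Lambda,A,D,C_1$ are chosen sufficiently large, in that order.

Intervals meeting $(t^\dagger,1]$ need additional room for a subnetwork computing $(\sigma_t,m_t,\sigma'_t,m'_t)$ within $n^{-C_1}$. One always exists, by piecewise linear interpolation. Fukumizu et al. take its size to be polylogarithmic. In that case their network sizes are admissible, and their division point corresponds to a small $\gamma>0$.

**Estimator.** On $J_j$, let $\hat v$ be any measurable minimizer of $n^{-1}\sum_i\mathcal L_\phi(Y_i)$ over the chosen class, where
$$\mathcal L_\phi(y)=\int_{J_j}\mathbb E\big[|\phi(X_t,t)-V_t|^2\,\big|\,Y=y\big]\,dt.$$
The flow of $\hat v$, started from $N(0,I)$ at $t=1$, has law $\hat P_t$.

### 4.2 Assumptions

- **(A1)** $p_0\in B^s_{p',q'}(I^d)$, with $0<p',q'\le\infty$ and $s>d(1/p'-1/2)_+$.
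- **(A2)** $C_0^{-1}\le p_0\le C_0$ on $I^d$.
- **(A3)** The path is as in Section 2.1.

Fukumizu et al. use the inequality on $s$ in their spline approximation theorem, and the continuity of $\sigma',m'$ when approximating these functions uniformly. We do not assume their boundary smoothness, their conditions (A4) and (A5), or $\kappa\ge1/2$.

The subclass $\mathcal H_j^\circ$ is unnecessary under the following condition.

- **(U)** $\tilde\kappa\ge\kappa$, and either $p'\ge2$ or $s>d/p'$.

This includes Hölder and $L^2$-Sobolev densities of every order, with the affine or the diffusion path.

### 4.3 Generalization bound

For $t\le T_*$, we use the coordinate $z=x/m_t$ and the clock $\tau=\tau_t$. By (1), $\tau_t\asymp t^\kappa$ and $\tau_t'\asymp t^{\kappa-1}$. A field $\phi$ becomes $(\phi(m_tz,t)-m_t'z)/(m_t\tau_t')$. In particular, $v^q$ becomes
$$u^q_\tau(z)=(z-\bar y^q)/\tau.$$
Let $u$ and $\hat u$ be the rescaled $v$ and $\hat v$. The law $P_t$ becomes $\rho_\tau=p_0*\varphi_\tau$, the set $\Omega_t$ becomes $\Omega'_\tau=\{\|z\|_\infty\le1+R\tau\}$, and
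$$u_\tau(z)=\mathbb E[\xi\mid Y+\tau\xi=z]=-\tau\nabla\log\rho_\tau(z).\tag{4}$$
The law $P^n_{T_*}$ becomes the kernel estimator $\rho^n_h=n^{-1}\sum_i\varphi_h(\cdot-Y_i)$.

Write $\|\cdot\|_\tau$ for the norm of $L^2(\rho_\tau)$. Three errors enter the analysis:
$$\mathcal E=\int_{\tau_0}^h\|\hat u_\tau-u_\tau\|_\tau\frac{d\tau}\tau,\qquad \chi=\|\rho^n_h/\rho_h-1\|_h,\qquad \zeta=\|\rho^n_h-\rho_h\|_{\dot H^{-1}(\rho_h)}.$$
The last norm is recalled in Appendix A.1.

**Theorem 2 (Stability).** *Let $\tilde P$ be the law at $T_0$ of the flow of $\hat v$ started from $P^n_{T_*}$.*

*(i) If $\hat v\in\mathcal H^\circ_j$ on each interval below $T_*$, then for every $\eta>0$,*
$$W_2(\tilde P,P_0)\lesssim\zeta+n^\eta h(\chi+\mathcal E)+h^{s+1}.$$

*(ii) If (U) holds and $\hat v\in\mathcal H_j$ on these intervals, then*
$$W_2(\tilde P,P_0)=\tilde O(\zeta+h\mathcal E+h^{s+1}).$$

The proof is in Appendix B. The next four results are proved in Appendix C.

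#### 4.3.1 Complexity term

Put $\mathcal R_j(\phi)=\int_{J_j}\|\phi(\cdot,t)-v_t\|^2_{L^2(P_t)}dt$.

**Theorem 3.** *Let $J_j$ lie below $T_*$. Suppose that the training class $\mathcal S_j$ is $\mathcal H^\circ_j$, or that it is $\mathcal H_j$ and $\tilde\kappa\ge\kappa$. Then*
$$\mathbb E\,\mathcal R_j(\hat v)\le3\inf_{\phi\in\mathcal S_j}\mathcal R_j(\phi)+\tilde O\big(t_j^{2\kappa-1}N/n\big).$$

#### 4.3.2 Approximation error for small $t$

**Theorem 4.** *If $J_j$ lies below $T_*$, some $\phi\in\mathcal H_j^\circ$ satisfies $\mathcal R_j(\phi)\lesssim t_j^{2\kappa-1}N^{-2s/d}$.*

#### 4.3.3 Approximation error for large $t$

**Theorem 5.** *If the training class is $\mathcal H_j$ above $T_*$, then $\mathbb E\,W_2(\hat P_{T_*},P^n_{T_*})$ is negligible.*

**Lemma 6.** *For $d\ge2$, we have $\mathbb E\chi\lesssim(nh^d)^{-1/2}$ and $\mathbb E\zeta\lesssim h(nh^d)^{-1/2}\log n$.*

### 4.4 Convergence rate under Wasserstein distance

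**Theorem 7 (Main result).** *Assume (A1)–(A3), $d\ge2$ and $1\le r\le2$.*

*(i) Train over $\mathcal H_j$ above $T_*$ and over $\mathcal H^\circ_j$ below $T_*$. Then $\mathbb E\,W_r(\hat P_{T_0},P_0)=O(n^\eta h^{s+1})$ for every $\eta>0$.*

*(ii) If (U) holds, train over $\mathcal H_j$ on every interval. Then $\mathbb E\,W_r(\hat P_{T_0},P_0)=\tilde O(h^{s+1})$.*

*In both cases, given $\delta>0$, any $\gamma<\delta/(s+1)$ yields*
$$\mathbb E\,W_r(\hat P_{T_0},P_0)=O\big(n^{-\frac{s+1-\delta}{2s+d}}\big).$$

*Proof.* Since $W_r\le W_2$, take $r=2$. The learned flow from $T_*$ to $T_0$ is $T_0^{-\Lambda}$-Lipschitz. Theorem 5 therefore makes $\mathbb E\,W_2(\hat P_{T_0},\tilde P)$ negligible.

Returning to the variable $t$ and applying Cauchy–Schwarz on each interval gives
$$\mathcal E=\int_{T_0}^{T_*}\|\hat v_t-v_t\|_{L^2(P_t)}\frac{dt}{\sigma_t}\lesssim\sum_{t_j\le T_*}t_j^{1/2-\kappa}\,\mathcal R_j(\hat v)^{1/2}.$$
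Theorems 3 and 4, together with (3), give $\mathbb E\,\mathcal E=\tilde O(h^s)$. Lemma 6 and (3) give $\mathbb E\chi\lesssim h^s$ and $\mathbb E\zeta=\tilde O(h^{s+1})$. Substitute these bounds in Theorem 2. Finally, $h^{s+1}\asymp n^{-(1-\gamma)(s+1)/(2s+d)}$. ∎

### 4.5 Discussion

The exponent $\kappa$ disappears because the factor $t_j^{2\kappa-1}$ in Theorem 3 cancels against the change of clock. Bounding that factor by a constant produces the term $(2\kappa)^{-1}$ in the earlier rate.

Part (i) shows that time-divided networks achieve the rate on the whole parameter range. Part (ii) shows that, under (U), every minimizer over the original class does so. When (U) fails, we do not prove the rate for minimizers over all of $\mathcal H_j$, and we do not know whether it holds.

## 5 Conclusion

The almost minimax rate of FM follows from posterior concentration, comparison with a kernel estimator, and stability of the last part of the flow. Neither extra boundary smoothness nor square-root decay of the noise is needed. The argument still relies on a time partition and on exact minimization of the training loss.

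# Appendix

## A Basic mathematical results

### A.1 Classical tools

Besides the inequalities of Bernstein, Chernoff and Grönwall and Carathéodory's theorem, we use the following facts.

1. **Peyre (2018, Theorem 1).** We have $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\nu)}$. This norm is the supremum of $\int\psi\,d(\mu-\nu)$ over $C^1$ functions with $\int|\nabla\psi|^2d\nu\le1$.
2. **Hardy–Littlewood.** The centered maximal operator $\mathsf M$ is bounded on $L^2(\mathbb R^d)$.
3. **Brascamp and Lieb (1976).** The law $N(z,\tau^2I)$ conditioned on a convex body has covariance at most $\tau^2I$.
4. **Whitney's inequality** (see DeVore and Popov, 1988). Let $f\in B^s_{p',q'}(I^d)$, and let $0<p\le p'$ be finite. For subcubes $Q$ of side $\ell$ with bounded overlap,
$$\sum_Q\inf_P\|f-P\|^p_{L^p(Q)}\lesssim\ell^{sp},$$
where $P$ ranges over polynomials of degree at most $\lfloor s\rfloor$ in each variable.
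5. **Besov embedding.** If $s>d/p'$, then $B^s_{p',q'}(I^d)\subset C^\alpha(I^d)$ for some $\alpha\in(0,1)$.

### A.2 Posterior concentration and the Lipschitz condition

Call $\mu$ *$\ell$-regular* if $\mu(Q)/|Q|\in[1/(2C_0),2C_0]$ for every cell $Q$ of the partition of $I^d$ into cubes of side $\ell$. Let $z^\circ$ be the point of $I^d$ nearest to $z$, and put $\Delta(z)=|z-z^\circ|$.

**Lemma 8.** *Suppose that $\mu\in\mathcal Q$ and $x\in\mathbb R^d$, or that $\mu$ is $\ell$-regular with $\ell\le\sigma_t/R$ and $x\in\Omega_t$. If $m_t>0$, then with $z=x/m_t$ and $\tau=\tau_t$,*
$$\int e^{|y-z^\circ|^2/(4\tau^2)}\,\pi^\mu_{t,x}(dy)\le C(d,C_0).\tag{5}$$
*Moreover, $\|\nabla v^\mu_t(x)\|\le C/t$. For $x\in\Omega_t$,*
$$|v_t^\mu(x)|\le C(R|\sigma_t'|+|m_t'|),\qquad \int K_{t,x}\,d\mu\gtrsim\sigma_t^de^{-CR^2}.$$
*These constants do not depend on $A$.*

*Proof.* Let $U(y)=(|z-y|^2-|z-z^\circ|^2)/(2\tau^2)$, so that the posterior is proportional to $e^{-U}\mu$. The function $U$ is convex and vanishes at $z^\circ$. On $I^d$ it satisfies $U(y)\ge|y-z^\circ|^2/(2\tau^2)$. We claim that
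$$\int e^{-U/2}d\mu\ \lesssim\ \int_{I^d}e^{-U/4}dy\ \le\ 8^d\int_{I^d}e^{-2U}dy\ \lesssim\ \int e^{-U}d\mu,$$
which implies (5).

For the middle step, shrink the cube toward $z^\circ$ and use $U(z^\circ+(y-z^\circ)/8)\le U(y)/8$. The outer steps are immediate for $\mu\in\mathcal Q$. In the regular case, $\Delta(z)\le\sqrt dR\tau$, and two points $y,y'$ of one cell satisfy $|y-y'|\le\sqrt d\,\tau/R$. Hence
$$U(y')\le U(y)+\sqrt{2dU(y)}+3d/2\le2U(y)+2d,$$
and the outer steps follow cell by cell.

By (5), the posterior covariance is $O(\min(\tau^2,1))$. Thus
$$\|\nabla_x\bar y^\mu\|=\frac{m_t}{\sigma_t^2}\|\mathrm{Cov}\|\lesssim\min\Big(\frac1{m_t},\frac{m_t}{\sigma_t^2}\Big)\le\frac1{\max(m_t,\sigma_t)}\lesssim1.$$
Since $|\sigma_t'/\sigma_t|+|m_t'|\lesssim1/t$, the gradient bound follows from (2).

On $\Omega_t$, (5) gives $|x-m_t\bar y^\mu|\lesssim R\sigma_t$, which bounds $v^\mu$. The points within $C\sigma_t$ of $z^\circ$ have $\mu$-mass $\gtrsim\sigma_t^d$, and $K_{t,x}\ge e^{-CR^2}$ there. If $m_t=0$, the last three assertions are immediate. ∎

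**Lemma 9.** *Let $q\in\mathcal Q$ and $\tau\le h$.*

*(a) We have $|u^q_\tau|\le\Delta/\tau+C$, $\ |u^q_\tau-u_\tau|\le C$, and $|\nabla^ku^q_\tau|\le C_k\tau^{-k}$ for $k\ge1$.*

*(b) Along a trajectory of $u^q$, none of the ratios $(|z_i|-1)_+/\tau$ increases as $\tau$ decreases. In particular, trajectories starting in $\Omega'_h$ remain in $\Omega'_\tau$.*

*(c) The density $\rho_\tau$ varies by a bounded factor on any ball of radius $O(\tau/R)$ centered in $\Omega'_\tau$.*

*(d) We have $\|u^q_\tau-u_\tau\|_\tau\lesssim\|q-p_0\|_{L^2(I^d)}$.*

*Proof.* (a) By (5), $|\bar y^q-z^\circ|\lesssim\tau$. The derivative $\nabla_z^k\bar y^q$ is $\tau^{-2k}$ times the posterior cumulant of order $k+1$. That cumulant is $O(\tau^{k+1})$ by (5).

(b) If $z_i>1$, then $dz_i/d\tau\ge(z_i-1)/\tau$, because $\bar y^q\in I^d$. The case $z_i<-1$ is symmetric.

(c) By (4) and (a), $|\nabla\log\rho_\tau|\lesssim R/\tau$ on such a ball.

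(d) Put $Z=Y+\tau\xi$ and $\lambda=q(Y)/p_0(Y)\ge1/(2C_0^2)$. Bayes' formula gives
$$\bar y^q-\bar y^{p_0}=\frac{\mathbb E[(Y-\bar y^{p_0})(\lambda-1)\mid Z]}{\mathbb E[\lambda\mid Z]}.$$
By Cauchy–Schwarz and (5), $|u^q_\tau-u_\tau|^2(Z)\lesssim\mathbb E[(\lambda-1)^2\mid Z]$. Take expectations. ∎

### A.3 Approximation of a function in Besov space

**Lemma 10.** *(a) Some $q\in\mathcal Q$ satisfies $\|q-p_0\|_{L^2}\lesssim N^{-s/d}$ and is a polynomial of bounded degree on each cell of a partition into $O(N)$ cubes of side at least $n^{-c}$.*

*(b) If $p'\ge2$ or $s>d/p'$, there are $\bar q\in\mathcal Q$ and a fixed $\alpha\in(0,1]$ with*
$$\|\bar q-p_0\|_{L^2}\lesssim h^s,\qquad|\bar q(y)-\bar q(y')|\lesssim(|y-y'|/h)^\alpha.$$

*Proof.* For a cube $Q$, let $P_Q$ be the $L^2(Q)$ projection of $p_0$ on the polynomials in Whitney's inequality. Put $a(Q)=\|p_0-P_Q\|_{L^2(Q)}$. By (A2) and equivalence of norms on polynomials, $P_Q$ is bounded by $C$ and is $C/\mathrm{side}(Q)$-Lipschitz on $Q$.

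(a) Put $p=\min(p',2)$ and $s_0=d(1/p-1/2)<s$. Let $f_i$ be a best $L^p$ piecewise polynomial approximation on the dyadic cubes of level $i$. Whitney's inequality gives $\|f_{i+1}-f_i\|_{L^p}\lesssim2^{-is}$. For $Q$ of level $j$, telescoping and equivalence of norms give
$$a(Q)\lesssim\sum_{i\ge j}2^{is_0}\|f_{i+1}-f_i\|_{L^p(Q)}.$$
Hence $\sum_{Q\text{ of level }j}a(Q)^p\lesssim2^{-j(s-s_0)p}$.

Starting from $I^d$, split a cube whenever $a(Q)>\theta:=N^{-s/d-1/2}$. The number of splits is at most
$$\sum_j\min\big(2^{jd},\,C\theta^{-p}2^{-j(s-s_0)p}\big)\lesssim N,$$
since both terms are of order $N$ when $2^{jd}\asymp N$. No split occurs beyond level $O(\log N)$. On the final partition, the total squared error is $O(N\theta^2)=O(N^{-2s/d})$.

If $P_Q$ leaves $[1/(2C_0),2C_0]$, it differs from $p_0$ by at least $1/(4C_0)$ on a fixed fraction of $Q$. Then $a(Q)^2\gtrsim|Q|$, so replacing $P_Q$ by $1$ costs only a constant factor. The resulting function lies in $\mathcal Q$.

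(b) If $s>d/p'$, take $\bar q=p_0$. If $p'\ge2$, take the tensor-product hat functions $\psi_i$ on a grid of mesh $\ell\asymp h$. Choose cubes $Q_i\subset I^d$ of side $2\ell$ containing their supports in $I^d$. The function $\sum_i\psi_iP_{Q_i}$ is $C/h$-Lipschitz, and its squared error is at most $\sum_ia(Q_i)^2\lesssim h^{2s}$. Clip it to $[C_0^{-1},C_0]$. ∎

## B Proof of Theorem 2

### B.1 Proof of (i)

On each interval, let $w=u^{q}$ be the field provided by the definition of $\mathcal H_j^\circ$. Let $\Psi_\tau$ be the flow of $w$ from time $h$, and put $e=w-u$.

By Lemma 9(b), trajectories of $w$ from $\Omega'_h$ stay where $|\hat u-w|$ is negligible. By Grönwall's inequality, replacing $\hat u$ by $w$ changes the final law negligibly in $W_2$. It also changes $\mathcal E$ negligibly. By (3), undoing the rescaling at $T_0$ costs $O(h^{s+1})$. It remains to bound $W_2(\Psi_{\tau_0\#}\rho^n_h,P_0)$.

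**(I) Divergence of the error.** Let
$$g_\tau=\frac{\mathrm{div}(\rho_\tau e_\tau)}{\rho_\tau}=\mathrm{div}\,e_\tau-\frac{e_\tau\cdot u_\tau}{\tau}.$$
Tile $\mathbb R^d$ by cubes $Q$ of side $\ell=\tau n^{-\eta/2}$, and fix an integer $k\ge2A/\eta$. By Lemma 9(a), $e_\tau$ differs on $Q$ from a polynomial of degree below $k$ by $O(\varepsilon)$, and their gradients differ by $O(\varepsilon/\ell)$. Equivalence of norms on polynomials gives
$$\ell\|\nabla e_\tau\|_{L^2(Q)}\lesssim\|e_\tau\|_{L^2(Q)}+\varepsilon|Q|^{1/2}.$$
Square and sum over the cubes meeting $\Omega'_\tau$, inserting the weight $\rho_\tau$ by Lemma 9(c). Since $|u_\tau|\lesssim R$ there,
$$\int_{\tau_0}^h\|g_\tau\|_\tau\,d\tau\lesssim n^{\eta/2}\mathcal E+\mathrm{neg}.\tag{6}$$

**(II) Density ratios along trajectories.** Put $f_\tau=(\rho_\tau(\Psi_\tau)\det\nabla\Psi_\tau)^{1/2}$. The continuity equation for $\rho_\tau$ and Liouville's formula give $\partial_\tau f_\tau=\frac12f_\tau\,g_\tau(\Psi_\tau)$. By change of variables, $\|\partial_\tau f_\tau\|_{L^2}=\frac12\|g_\tau\|_\tau$. Since $f_h=\sqrt{\rho_h}$, (6) shows that $F=\sup_\tau|f_\tau-\sqrt{\rho^n_h}|$ satisfies
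$$\|F\|_{L^2}\lesssim\chi+n^{\eta/2}\mathcal E+\mathrm{neg}.\tag{7}$$

Let $G=\{F\le\frac12\sqrt{\rho^n_h}\}$, and let $\nu_\tau$ be the density of $\Psi_{\tau\#}(1_G\rho^n_h)$. On $G$ we have $\sqrt{\rho^n_h}\le2f_\tau$. On $G^c$ we have $\sqrt{\rho^n_h}\le2F$ and $f_\tau\le3F$. Thus $|1_G\rho^n_h-f_\tau^2|/f_\tau\le3F$ everywhere. Changing variables again,
$$\nu_\tau\le4\rho_\tau,\qquad\|\nu_\tau/\rho_\tau-1\|_\tau\le3\|F\|_{L^2},\qquad\int_{G^c}\rho^n_h\le4\|F\|_{L^2}^2.\tag{8}$$

**(III) Transport.** Let $\Pi:\mathbb R^d\to I^d$ fold space onto the cube by reflections in its faces. This map is $1$-Lipschitz and fixes $I^d$, so $|\Pi z-z|\le2\Delta(z)$. Freeze the particles of $G^c$ at their starting points, and set
$$\nu=\Pi_\#(\nu_{\tau_0}+1_{G^c}\rho^n_h).$$
Lemma 9(a,b) gives $|\Psi_{\tau_0}z-z|\le\Delta(z)+Ch$, which is $O(Rh)$ on $\Omega'_h$. Also, $\int\Delta^2\nu_{\tau_0}\le4d\tau_0^2$ by (8). Therefore
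$$W_2(\Psi_{\tau_0\#}\rho^n_h,\nu)\lesssim\tau_0+Rh\|F\|_{L^2}+\mathrm{neg}.\tag{9}$$

Take $\psi\in C^1$ with $\int|\nabla\psi|^2dP_0\le1$, and put $\bar\psi=\psi\circ\Pi$. For every $a\in\mathbb R^d$, the variable $\Pi(Y+a)$ has density at most $2^dC_0^2p_0$. Using (4) and conditioning on $\xi$,
$$\int|\nabla\bar\psi|^2(1+|u_\tau|^2)\rho_\tau\le\mathbb E\big[|\nabla\bar\psi(Y+\tau\xi)|^2(1+|\xi|^2)\big]\lesssim1.\tag{10}$$
By mollification, the bounded Lipschitz function $\bar\psi$ is admissible in the continuity equations and in the definition of $\zeta$. We obtain
$$\int\psi\,d(\nu-P_0)=\int\bar\psi\,(\rho^n_h-\rho_h)-\int_{\tau_0}^h\!\!\int\nabla\bar\psi\cdot\big(\nu_\tau e_\tau+(\nu_\tau-\rho_\tau)u_\tau\big)+\int_0^{\tau_0}\!\!\int\nabla\bar\psi\cdot\rho_\tau u_\tau.$$
Apply Cauchy–Schwarz with (8) and (10), and then Peyre's inequality:
$$W_2(\nu,P_0)\lesssim\zeta+h\mathcal E+h\|F\|_{L^2}+\tau_0+\mathrm{neg}.$$
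Together with (3), (7) and (9), this proves (i). ∎

### B.2 Proof of (ii)

**(I) A comparison field.** Take $\bar q$ from Lemma 10(b). Let $\pi$ be the posterior for the uniform prior, and let $b$ be its mean. For a unit vector $a$, the posterior under $\bar q$ satisfies
$$\mathrm{Var}(a\cdot Y)\le\frac{\int(a\cdot(y-b))^2\,\bar q\,d\pi}{\int\bar q\,d\pi}\le\tau^2\big(1+C(\tau/h)^\alpha\big).$$
The second step uses the Brascamp–Lieb bound, (5), and $|\bar q(y)-\int\bar q\,d\pi|\lesssim((|y-z^\circ|+\tau)/h)^\alpha$. Hence
$$\nabla u^{\bar q}_\tau=\tau^{-1}(I-\tau^{-2}\mathrm{Cov})\succeq-C\tau^{\alpha-1}h^{-\alpha}I.\tag{11}$$

Put $e=\hat u-u^{\bar q}$. This field is $C/\tau$-Lipschitz, by the definition of $\mathcal H_j$ and Lemma 9(a). Define
$$H_\tau=\rho_\tau^{-1/2}\,\mathsf M\big(|e_\tau|\rho_\tau^{1/2}\big),\qquad\text{so that}\quad\|H_\tau\|_\tau\lesssim\|e_\tau\|_\tau.$$

**(II) A pointwise bound.** Let $\theta=1/\log n$, $z\in\Omega'_\tau$ and $\beta=|\hat z-z|\le\tau/R$. Compare $|e_\tau(\hat z)|$ with the average of $|e_\tau|$ over the ball of radius $\theta\beta$ about $\hat z$. That ball lies in the ball of radius $2\beta$ about $z$, where Lemma 9(c) applies. Therefore
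$$|e_\tau(\hat z)|\lesssim\theta\beta/\tau+\theta^{-d}H_\tau(z).\tag{12}$$
For $\beta=0$, this holds by continuity. The factor $\theta$ in (12) is what keeps the Grönwall exponent bounded.

**(III) Coupling.** Couple $\hat z_h\sim\rho^n_h$ and $z_h\sim\rho_h$ optimally. Let them follow $\hat u$ and $u$ respectively, and put $\beta_\tau=|\hat z_\tau-z_\tau|$. Define
$$\Gamma=\beta_h+\int_{\tau_0}^h\big(\theta^{-d}H_\tau+|u^{\bar q}_\tau-u_\tau|\big)(z_\tau)\,d\tau.$$
Since $z_\tau\sim\rho_\tau$, the inequalities of Peyre and Minkowski and Lemma 9(d) give
$$\|\Gamma\|_{L^2}\lesssim\zeta+(h\mathcal E+h^{s+1})\log^dn.$$

On the event $z_h\notin\Omega'_h$, the displacements of both particles have negligible $L^2$ norm. Otherwise $z_\tau\in\Omega'_\tau$ throughout. As long as $\beta_\tau\le\tau/R$, (11) and (12) give
$$-\frac{d\beta_\tau}{d\tau}\lesssim\Big(\frac{\tau^{\alpha-1}}{h^\alpha}+\frac\theta\tau\Big)\beta_\tau+\big(\theta^{-d}H_\tau+|u^{\bar q}_\tau-u_\tau|\big)(z_\tau).$$
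The coefficient of $\beta_\tau$ has bounded integral over $[\tau_0,h]$. So $\beta_\tau\lesssim\Gamma$ down to $\tau_0$, or down to the first time $\bar\tau=\tau_{\bar t}$ at which $\beta_{\bar\tau}\ge\bar\tau/R$.

In the second case, $\bar\tau\lesssim R\Gamma$. In the original coordinates, both particles have speed $O(R|\sigma_t'|+|m_t'|)$, by the definition of $\mathcal H_j$ and Lemma 8. Since $\tilde\kappa\ge\kappa$, their remaining displacements are
$$O(R\sigma_{\bar t}+1-m_{\bar t})=O(R\bar\tau)=O(R^2\Gamma).$$
Hence $W_2(\tilde P,P_{T_0})\lesssim R^2\|\Gamma\|_{L^2}+\mathrm{neg}$. Finally, coupling $X_{T_0}$ with $Y$ and using (3) gives $W_2(P_{T_0},P_0)\lesssim h^{s+1}$. ∎

## C Proofs of the estimation and approximation bounds

### C.1 Proof of Theorem 3

Let $\|\cdot\|_y$ be the $L^2$ norm over $t\in J_j$ and $\xi$, given $Y=y$. By Lemma 9(a),
$$|v_t(X_t)-V_t|=m_t\tau_t'\,|u_\tau(y+\tau\xi)-\xi|\lesssim t^{\kappa-1}(1+|\xi|).$$
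For either training class, $|\phi-v|\lesssim Rt^{\kappa-1}$ on $\Omega_t$, by Lemma 9(a) or Lemma 8. Thus $\|\phi-v\|_y$ and $\|v-V\|_y$ are at most $b:=CRt_j^{\kappa-1/2}$ for all $y\in I^d$.

The excess loss $f_\phi=\mathcal L_\phi-\mathcal L_v$ therefore satisfies
$$P_0f_\phi=\mathcal R_j(\phi),\qquad|f_\phi(y)|\le3b\|\phi-v\|_y\le3b^2,\qquad P_0f_\phi^2\le9b^2\mathcal R_j(\phi).$$

A network has at most $(CLW^2)^S$ sparsity patterns. For inputs in $\Omega_t$, its output is $R(CWB)^L$-Lipschitz in the parameters. So $\mathcal S_j$ has an $\varepsilon$-net for the supremum norm on these inputs, of log-cardinality $O(SL\log(LWBn))=\tilde O(N)$. Passing to the net changes $f_\phi$ negligibly.

Bernstein's inequality and a union bound show that, with probability at least $1-e^{-x}$, every $\phi\in\mathcal S_j$ satisfies
$$|(P^n_0-P_0)f_\phi|\le\tfrac12\mathcal R_j(\phi)+\epsilon_x,\qquad\epsilon_x=Cb^2\,\frac{\tilde O(N)+x}{n}.$$
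Since $P^n_0f_{\hat v}\le P^n_0f_\phi$, we get $\mathcal R_j(\hat v)\le3\mathcal R_j(\phi)+4\epsilon_x$. Integrate over $x$. ∎

### C.2 Proof of Theorem 4

Take $q$ from Lemma 10(a). By Lemma 9(d),
$$\|v^q_t-v_t\|_{L^2(P_t)}=m_t\tau_t'\,\|u^q_\tau-u_\tau\|_\tau\lesssim t^{\kappa-1}N^{-s/d}.$$
Lemma 11 below provides $\phi\in\mathcal H_j$ within $\varepsilon$ of $v^q$ on $\Omega_t$. This network lies in $\mathcal H_j^\circ$. Square and integrate over $J_j$. ∎

### C.3 Proof of Theorem 5

For each interval above $T_*$, choose a dyadic length $\ell_j\in[\sigma_{t_{j-1}}/(2R),\,\sigma_{t_{j-1}}/R]$. Each cell of this size has expected sample count $\gtrsim n/(NR^d)$. By Chernoff's inequality, $P^n_0$ is $\ell_j$-regular for all these $j$, except with probability $e^{-n^c}$. The exceptional event contributes negligibly, because $\hat v$ is polynomially bounded. We work outside it.

By Carathéodory's theorem, the part of $P_0^n$ in each cell can be replaced by a positive measure on at most $(k+1)^d$ of its atoms, with the same moments of degrees $0,\dots,k$. The resulting measure $\mu$ is still $\ell_j$-regular.

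Let $y$ lie in a cell with center $y_0$, and let $t\in J_j$. The entire function $\lambda\mapsto K_{t,x}(y_0+\lambda(y-y_0))$ is bounded by $e^{1/2}$ for complex $|\lambda|\le2$. By Cauchy's estimate, $K_{t,x}(y)$ is within $C2^{-k}$ of a polynomial of degree $k$ on the cell. The same holds for $yK_{t,x}(y)$.

The integrals of these two functions under $\mu$ and $P^n_0$ thus differ by $O(2^{-k})$. By the lower bound in Lemma 8, some $k=O(\log n)$ gives $|v^\mu_t-v^n_t|\le\varepsilon$ on $\Omega_t$. The measure $\mu$ then has $O(M_j)$ atoms, so Lemma 11 gives a network in $\mathcal H_j$ within $2\varepsilon$ of $v^n$ on $\Omega_t$.

Because $v^n$ is a conditional expectation, the empirical loss equals $\int_{J_j}\|\phi-v^n_t\|^2_{L^2(P^n_t)}dt$ plus a term independent of $\phi$. The minimizer $\hat v$ is therefore at negligible distance from $v^n$ in this norm. Start both flows from the same Gaussian point. Grönwall's inequality gives
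$$W_2(\hat P_{T_*},P^n_{T_*})\le T_*^{-\Lambda}\int_{T_*}^1\|\hat v_t-v^n_t\|_{L^2(P^n_t)}\,dt=\mathrm{neg}.\qquad∎$$

### C.4 Proof of Lemma 6

If $Y^*$ has density at most $Cp_0$, then
$$\int\frac{\mathbb E\,\varphi_h(z-Y^*)^2}{\rho_h(z)}\,dz\lesssim\int\sup_{y\in I^d}\varphi_h(z-y)\,dz\lesssim h^{-d}.\tag{13}$$
Taking $Y^*=Y$ gives $\mathbb E\chi^2\lesssim1/(nh^d)$.

Let $Y'$ be an independent copy of $Y$. Let $\rho_{\theta,y}$ be the density of $(1-\theta)y+\theta Y'+h\xi$. As $\theta$ runs from $0$ to $1$, this path joins $\varphi_h(\cdot-y)$ to $\rho_h$ with speed at most $2\sqrt d$. Differentiating a test function along it and applying Cauchy–Schwarz gives
$$\|\varphi_h(\cdot-y)-\rho_h\|_{\dot H^{-1}(\rho_h)}\le2\sqrt d\int_0^1\Big(\int\frac{\rho_{\theta,y}^2}{\rho_h}\Big)^{1/2}d\theta.$$

By (A2), $\rho_{\theta,y}\le C_0^2\theta^{-d}\rho_h$, so the inner integral is $O(\theta^{-d})$. For $\theta\le h$, its mean over $y\sim P_0$ is $O(h^{-d})$, by Jensen's inequality and (13) with $Y^*=(1-\theta)Y+\theta Y'$.

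The $\dot H^{-1}$ norm is Hilbertian, so the variances of the $n$ independent summands add. With Minkowski's inequality,
$$(n\,\mathbb E\zeta^2)^{1/2}\lesssim\int_0^1\max(\theta,h)^{-d/2}d\theta\lesssim h^{1-d/2}\log n.\qquad∎$$

## D Approximation of functional operations by neural networks

**Lemma 11.** *Suppose that $\mu$ has $O(M_j)$ atoms and is $\ell$-regular with $\ell\le\sigma_{t_{j-1}}/R$. Alternatively, suppose that $J_j$ lies below $T_*$ and $\mu$ is the function $q$ of Lemma 10(a). Then some $\phi\in\mathcal H_j$ satisfies $|\phi(x,t)-v_t^\mu(x)|\le\varepsilon$ for all $t\in J_j$ and $x\in\Omega_t$.*

*Proof.* Call a function *computable* if, for every fixed $a$, some network of bounded width, depth $O(\log^3n)$ and weights $n^{O(1)}$ approximates it within $n^{-a}$ in $W^{1,\infty}$.

**(I) Multiplication.** We use the construction of Yarotsky (2017), with slopes controlled as in Gühring et al. (2020). If $T$ is the tent map of $[0,1]$, then $u-\sum_{i=1}^k4^{-i}T^{\circ i}(u)$ is the piecewise linear interpolant of $u^2$ at mesh $2^{-k}$. Its errors in value and slope are at most $2^{-k}$. Polarization and scaling give multiplication on a polynomially bounded range, with depth $O(k)$ and $W^{1,\infty}$ error $n^{O(1)}2^{-k}$.

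Now consider a program of $O(\log n)$ additions and multiplications, with a bounded number of registers and all constants and values of size $n^{O(1)}$. Replace each multiplication by the network above. By induction and the chain rule, the errors in values and derivatives are at most $2^{-k}n^{O(\log n)}$. Taking $k=O(\log^2n)$ shows that the program is computable.

**(II) Other operations.** The following functions are computable by (I).

- The reciprocal on $[n^{-c},n^c]$. With $w=1-n^{-c}u$, we have $n^{-c}\prod_{i<k}(1+w^{2^i})=(1-w^{2^k})/u$. Take $2^k\asymp n^{2c+1}$.
- The function $\Phi_i(u)=\int_0^uw^ie^{-w^2/2}dw$, for fixed $i\ge0$. Clip $u$ to $|u|\le C\sqrt{\log n}$ and sum $O(\log n)$ Taylor terms. For large $C$, both the derivative and the variation of $\Phi_i$ outside this range are below $n^{-a-1}$.
- A fixed power of $t$ on $J_j$. Sum $O(\log n)$ terms of the binomial series in $1-t/t_j\in[0,\frac12]$.

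The last item supplies $\sigma_t,m_t,\sigma_t',m_t'$ in the range (1). Elsewhere, the subnetwork of Section 4.1 supplies them.

**(III) Assembling the field.** The integrals $\int K_{t,x}\,d\mu$ and $\int yK_{t,x}\,d\mu$ are sums of $O(M_j)$ products of one-dimensional factors, with coefficients of size $n^{O(1)}$. For an atom $y$, the factors are $1-\Phi_1((x_i-m_ty_i)/\sigma_t)$. For a polynomial piece, they have the form
$$\int_{y_-}^{y_+}y^le^{-(x_i-m_ty)^2/(2\sigma_t^2)}dy=\frac{\sigma_t}{m_t^{l+1}}\sum_{k=0}^l\binom lk x_i^{l-k}\sigma_t^k\Big[\Phi_k\Big(\frac{m_ty-x_i}{\sigma_t}\Big)\Big]_{y=y_-}^{y=y_+}.$$
So (2) is a formula of bounded depth, built from sums and $O(M_j)$ computable operations.

On $\Omega_t$, all denominators are at least $n^{-O(1)}$, by Lemma 8. Near the exact intermediate values, each operation and its first two derivatives are of size $n^{O(1)}$. These exponents do not depend on $a$. The chain rule gives a network $\psi$, with width $O(M_j)$, depth $O(\log^3n)$ and $O(M_j\log^3n)$ parameters, such that
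$$\|\psi(\cdot,t)-v^\mu_t\|_{W^{1,\infty}(\Omega_t)}\le n^{O(1)-a}\qquad(t\in J_j).$$

**(IV) Clipping.** Clipping at a level $b\ge0$ is the exact ReLU operation $u\mapsto(u+b)_+-(u-b)_+-b$. Clip the input of $\psi$ coordinatewise at $m_t+R\sigma_t$, and its output at $D(|\sigma_t'|\sqrt{\log n}+|m_t'|)$. For both levels use the network estimate minus its error bound, truncated at zero, so that the true level is never exceeded.

The resulting network $\phi$ obeys the supremum constraint. By Lemma 8, it is globally Lipschitz in $x$ with constant at most $C/t+1\le\Lambda/t$. For large $D$, the same lemma shows that $v^\mu$ obeys the supremum constraint on $\Omega_t$. Clipping therefore changes the values there by only $n^{O(1)-a}$. Choosing $a$ large gives $\phi\in\mathcal H_j$ with error at most $\varepsilon$. ∎
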